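# Hidden Anisotropy Is Asymptotically Free, But Not For Linear Methods: Sharp Exponents For Robustly Learning Hilbert-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock, Brugiapaglia, Dexter and Moraga showed that a Deep Neural Network (DNN), trained with a sparsity-promoting loss, learns holomorphic Hilbert-valued functions of $d$ variables from $m$ uniform random samples. Their procedure is robust to adversarial noise and does not know the anisotropy of the function. We ask what is lost by not knowing the anisotropy, and what is gained by using a nonlinear procedure. We show that the best robust guarantee has approximation error
$$\exp\big(-c\,d\,\alpha\,(m/\log\log m)^{1/(2d)}\big),$$
where $\alpha$ is the geometric mean of the logarithms of the Bernstein parameters, and we determine $c$ in the limit of high dimension. It is the same for known and for hidden anisotropy, namely the constant $c_*\in[0.707,0.731]$ of a sharp logarithmic Sobolev inequality in the plane. For linear methods it is $e^{-\gamma_{\mathrm E}}=0.561\ldots$, where $\gamma_{\mathrm E}$ is Euler's constant. Both rates are attained by DNNs trained with the unregularized $\ell^2$-loss. They improve the earlier exponent by a factor of order $d$ and replace its polylogarithmic factor by $\log\log m$.

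## 1 Introduction

Surrogate modelling for parametric PDEs calls for approximating a holomorphic, Hilbert-valued function from a few inexact samples. Usually the relative importance of the variables is not known in advance. This situation is called *hidden anisotropy* in [1]. There it is shown that a suitably trained DNN achieves, with probability $1-\varepsilon$ and simultaneously for all anisotropies, an error of order
$$\exp\big(-\gamma\,(m/\mathcal L)^{1/(2d)}/\sqrt2\big)+\text{measurement error}+\text{discretization error}.\tag{1}$$
Here $\gamma\le\alpha/2$, the factor $\mathcal L$ is at least of order $\log^3m$, and $m$ must exceed a threshold that depends on the anisotropy. The training problem emulates compressed sensing.

This result raises three questions.

**(1)** What is the best approximation error in a bound of this form?

**(2)** How much better could one do if the anisotropy were revealed?

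**(3)** How much worse is the best linear method?

### 1.1 Motivations

Compressed sensing is used in [1] to find the important indices within a hyperbolic cross of order $s$. However, that set has about $s\log^{d-1}s$ elements, while more than $s^2$ samples are drawn. For large $m$ the linear system is therefore overdetermined, and the benefit of sparsity cannot be explained by counting unknowns. We show that the governing quantity is the volume of the smallest set on which a polynomial can concentrate. In high dimension, this volume is determined by an entropy.

### 1.2 Contributions

Theorem 1 answers all three questions.

**(a)** For every $d\ge2$, the optimal exponent has order $d\alpha(m/\ell)^{1/(2d)}$, where $\ell=\log\log m+\log(1/\varepsilon)$. The implied constants are independent of $d$.

**(b)** As $d\to\infty$, the leading constants for known and for hidden anisotropy have the same limit $c_*$.

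**(c)** For linear methods the limit is $e^{-\gamma_{\mathrm E}}$. Thus nonlinearity yields between 25% and 31% more correct digits. Equivalently, a linear method needs $m/\ell$ to be larger by a factor between $1.58^d$ and $1.70^d$.

Theorem 2 gives training procedures that attain these rates, together with a nonasymptotic bound.

### 1.3 Related work

Efficient algorithms with exponential rates are given in [2], again with polylogarithmic losses. Known and unknown anisotropy are compared in [3] for infinitely many variables, where the rates are algebraic. For periodic Sobolev classes, Adcock and Gupta [4], following Temlyakov, show that universal linear methods lose a power of $\log m$. Their obstruction is the rank of the method, which plays no role here.

In one variable, the limits of stable recovery were found by Platte, Trefethen and Kuijlaars [5]. They were extended to other nodes in [6] and to random nodes in [7]. Our lower bound uses their idea of testing a method on a polynomial that is small at the nodes.

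The standard analysis of least squares [8] uses the Christoffel function, and on the hyperbolic cross it requires $m\gtrsim s^2\log^ds$. Least squares with an optimized index set is studied in [9]. Truncation is a familiar way to obtain one-sided bounds for empirical covariances; see, e.g., [10].

The closest technique is due to Weinberger [11], who treats regression on the Boolean cube. He obtains a sharp truncation level from moments of order slightly above two, and a matching lower bound from concentrated polynomials. We use the same mechanism in §A.5 and §B.3. His sample bound is the truncation level times the dimension of the space, which here would exceed $s^3$. Proposition 6 replaces that dimension by $d\ell$.

## 2 Learning Hilbert-valued functions via DNNs

### 2.1 Setup

Throughout, $d\ge2$, $\mathcal U=[-1,1]^d$ and $\varrho$ is the uniform probability measure on $\mathcal U$. The points $\mathbf y_1,\dots,\mathbf y_m$ are drawn independently from $\varrho$, and $\varrho_m$ is their empirical measure. We write $\|\cdot\|$ and $\|\cdot\|_m$ for the $L^2$-norms with respect to $\varrho$ and $\varrho_m$, for both scalar- and Hilbert-valued functions. We also apply $\|\cdot\|_m$ to vectors of $m$ sample values.

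Let $\mathcal V\ne\{0\}$ be a real separable Hilbert space and $\mathcal V_h$ a finite-dimensional subspace. The data for $f:\mathcal U\to\mathcal V$ are
$$b_i=f(\mathbf y_i)+n_i\in\mathcal V_h,\qquad i=1,\dots,m,$$
where the noise $\mathbf n=(n_i)$ is arbitrary.

Let $P_\nu$, $\nu\in\mathbb N_0^d$, be the tensor Legendre polynomials with $P_\nu(1,\dots,1)=1$. Let $\Psi_\nu=P_\nu\prod_j\sqrt{2\nu_j+1}$ be the orthonormal ones, and let $\mathbb P_S$ be the real span of $\{\Psi_\nu\}_{\nu\in S}$. For multi-indices, $|\cdot|$ denotes the $\ell^1$-norm.

### 2.2 DNNs

For every finite $\Lambda\subset\mathbb N_0^d$ and $0<\delta<1$ there is a ReLU network whose outputs $(\Phi_\nu)_{\nu\in\Lambda}$ satisfy $\|\Phi_\nu-\Psi_\nu\|_\infty\le\delta$. Its size and depth are polynomial in $d$, $|\Lambda|$, $\max_\Lambda|\nu|$ and $\log(1/\delta)$; see [12] and [1, App. B.4].

As in [1], only a final linear layer is trained. Given a family $\mathcal S$ of subsets of $\Lambda$, we consider
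$$\min_{g\in\mathcal N(\mathcal S)}\ \frac1m\sum_{i=1}^m\|g(\mathbf y_i)-b_i\|_{\mathcal V}^2,\qquad 
\mathcal N(\mathcal S)=\Big\{\sum_{\nu\in S}z_\nu\Phi_\nu:\ S\in\mathcal S,\ z_\nu\in\mathcal V_h\Big\}.\tag{2}$$
When $\mathcal S=\{\Lambda\}$, this is ordinary linear least squares.

## 3 Holomorphy and hidden anisotropy

### 3.1 Function classes and index sets

For $a\in(0,\infty)^d$, let $\mathcal B(a)$ be the set of $f:\mathcal U\to\mathcal V$ that extend holomorphically, with norm at most one, to the Bernstein polyellipse with parameters $\rho_j=e^{a_j}$. Fix $\alpha>0$ and let
$$\mathcal A=\Big\{a:\prod_ja_j=\alpha^d\Big\},\qquad \mathcal A_m=\big\{a\in\mathcal A:\ \max_ja_j\le\alpha\,m^{1/(8d)}\big\}.$$
The class $\mathcal{HA}(\gamma,\epsilon,d)$ of [1] is $\bigcup_{a\in\mathcal A}\mathcal B(a)$, with $\gamma=\frac{\alpha}{d+1}(d!/(1+\epsilon))^{1/d}$.

No rate holds uniformly over this union, since it contains every polynomial in $y_1$ of uniform norm less than one. This is why (1) needs a threshold depending on $a$. The sets $\mathcal A_m$ exhaust $\mathcal A$ and prescribe a threshold that is polynomial in $\max_j a_j/\alpha$.

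For $r\ge1$ and $a\in\mathcal A$, define
$$\Lambda(r)=\Big\{\nu:\prod_j(\nu_j+1)\le r^d\Big\},\qquad S(a,r)=\Big\{\nu:\sum_ja_j(\nu_j+1)\le d\alpha r\Big\}.$$
The arithmetic–geometric mean inequality gives $S(a,r)\subseteq\Lambda(r)$.

### 3.2 Problem statement

A *method* is any map $\mathcal R:\mathcal V^m\to L^2_\varrho(\mathcal U;\mathcal V)$. It may depend on the sample points. Fix a noise amplification factor $\kappa$. Let $\mathrm{err}(\mathcal R,a)$ be the smallest $E\in[0,\infty]$ such that
$$\big\|f-\mathcal R\big((f(\mathbf y_i)+n_i)_{i}\big)\big\|\le E+\kappa\|\mathbf n\|_m,\qquad\forall f\in\mathcal B(a),\ \mathbf n\in\mathcal V^m.$$
Define
$$\mathsf E_{\rm known}=\sup_{a\in\mathcal A_m}\inf_{\mathcal R}\mathrm{err}(\mathcal R,a),\qquad 
\mathsf E_{\rm hid}=\inf_{\mathcal R}\sup_{a\in\mathcal A_m}\mathrm{err}(\mathcal R,a),\qquad 
\mathsf E_{\rm lin}=\inf_{\mathcal R\text{ linear}}\sup_{a\in\mathcal A_m}\mathrm{err}(\mathcal R,a).$$
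Then $\mathsf E_{\rm known}\le\mathsf E_{\rm hid}\le\mathsf E_{\rm lin}$. In each case one draw of the points must serve all anisotropies, as in [1].

**Problem.** Determine the decay of these three errors at confidence level $1-\varepsilon$.

## 4 Main results

For $m\ge16$ and $0<\varepsilon\le1/2$, let
$$\ell=\log\log m+\log(1/\varepsilon),\qquad t=(m/\ell)^{1/(2d)}.$$
For a function $G$ of unit $L^2$-norm, write $h(G)=-\int|G|^2\log|G|^2$. With $\widehat G$ the unitary Fourier transform, define
$$c_*=\inf\Big\{\frac{e^{h(G)/2}}{\sqrt{4\pi}}\int_{\mathbb R^2}|\xi||\widehat G(\xi)|^2\,\mathrm d\xi:\ G\in H^{1/2}(\mathbb R^2),\ \|G\|_{L^2}=1\Big\}.\tag{3}$$
We show in §B.1 that $1/\sqrt2\le c_*\le\sqrt{\pi e}/4$.

**Theorem 1.** *Let $c_{\rm known}=c_{\rm hid}=c_*$ and $c_{\rm lin}=e^{-\gamma_{\mathrm E}}$. For every $\kappa\ge4$ there is a sequence of positive numbers $\eta_d\to0$ such that the following holds. Let $d\ge2$, $\alpha>0$, $m\ge m_0(d,\alpha,\kappa)$ and $\exp(-m^{1/3})\le\varepsilon\le1/2$. Then, for each $\bullet\in\{\rm known,hid,lin\}$,*
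$$\mathsf E_\bullet\le\exp\big(-e^{-\eta_d}\,c_\bullet\,d\,\alpha\,t\big)\quad\text{with probability at least }1-\varepsilon,$$
$$\mathsf E_\bullet\ge\exp\big(-e^{\eta_d}\,c_\bullet\,d\,\alpha\,t\big)\quad\text{with probability greater than }\varepsilon.$$

The upper bounds come from the following training procedures.

**Theorem 2.** *There are a universal constant $c_0>0$ and numbers $m_0(d)$ such that the following holds. Consider one of three cases:*

*(a) $r=c_0t\ge1$ and $\mathcal S=\{\Lambda(r)\}$;*

*(b) $r=\exp(-10d^{-2/3})\,e^{-\gamma_{\mathrm E}}\,t$ and $\mathcal S=\{\Lambda(r)\}$;*

*(c) $r=\exp(-10d^{-2/3})\,c_*\,t$ and $\mathcal S=\{S(a,r):a\in\mathcal A_m\}$.*

*In (b) and (c), assume that $m\ge m_0(d)$ and $\varepsilon\ge\exp(-m^{1/3})$. Use the network of §2.2 with $\Lambda=\Lambda(r)$ and $\delta=e^{-d\alpha r}/(20\sqrt{|\Lambda|})$. Then, with probability at least $1-\varepsilon$, for all $a\in\mathcal A$ (all $a\in\mathcal A_m$ in case (c)), all $f\in\mathcal B(a)$ and all noise vectors, every minimizer $\hat g$ of (2) satisfies*
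$$\|f-\hat g\|\le10E_1+4E_2,\qquad E_1=(9r)^d\exp\big(\|a\|_1-d\alpha r\big),\quad E_2=\|\mathbf n\|_m.\tag{4}$$

Cases (a) and (b) use the type of architecture in [1], with the regularization removed. The minimizer is linear in the data and does not depend on the inner product used on $\mathcal V_h$. No separate discretization error appears in (4), because its values at the sample points are already part of $E_2$. Case (c) fits each simplex $S(a,r)$ and keeps the fit with the smallest loss.

The proofs also locate the stability threshold of the measurement matrix $(\Psi_\nu(\mathbf y_i)/\sqrt m)$ of [1]. For the hyperbolic cross of large order $s$ and fixed $\varepsilon$, its smallest singular value becomes bounded below at
$$m=e^{2\gamma_{\mathrm E}d+o(d)}\,s^2\log\log s.$$
This is less than the maximum of the reciprocal Christoffel function, which has order $s^2\log^{d-1}s$.

Finally, the term $\log\log m$ is present even when the anisotropy is known. It arises because one draw must serve all anisotropies. When $\varepsilon\le1/\log m$, our lower bound for nonlinear methods already holds on the single isotropic class $\mathcal B(\alpha,\dots,\alpha)$.

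## 5 Conclusion

With uniform sampling and bounded noise amplification, unregularized linear least squares attains the optimal order of the exponent. In high dimension, nonlinearity improves the constant by the factor $c_*e^{\gamma_{\mathrm E}}$, and knowledge of the anisotropy gives no further improvement.

These constants are limits in which $m\to\infty$ first and $d\to\infty$ second. The thresholds $m_0$ in our proofs are very large, so the constants should not be read as predictions for small datasets. The exact constants for fixed $d$, a closed form for $c_*$, and a convex training problem that attains $c_*$ remain open.

## Appendix A. Proof of Theorem 2

In this appendix, $\Lambda=\Lambda(r)$, $s=r^d$ and $L=\log_2s$.

### A.1 Formulation as a sampling inequality

**Lemma 3.** *Let $a\in\mathcal A$, $f\in\mathcal B(a)$ and $r\ge1$. There is a $\mathcal V$-valued polynomial $p^*$ with indices in $S(a,r)$ such that $\|f-p^*\|_\infty\le\min\{1,E_1\}$.*

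*Proof.* If $E_1\ge1$, take $p^*=0$. Otherwise $M:=d\alpha r-\|a\|_1>d\log 9$, so $\eta:=1/(\alpha r)<1$.

Let $p^*$ be the Chebyshev expansion of $f$ truncated to $S(a,r)$. This set is lower, so $p^*$ also has Legendre indices in $S(a,r)$. The $\nu$th Chebyshev coefficient has norm at most $2^{\#\{j:\nu_j>0\}}e^{-a\cdot\nu}$, and $a\cdot\nu>M$ outside $S(a,r)$. Hence
$$\|f-p^*\|_\infty\le e^{-(1-\eta)M}\prod_j\Big(1+\frac2{\eta a_j}\Big)\le e^{d-M}\prod_j\Big(\frac{a_j}\alpha+2r\Big)\le(3er)^de^{-M}\le E_1 .$$
Here we used $\prod_ja_j=\alpha^d$, the arithmetic–geometric mean inequality and $\|a\|_1\le d\alpha r$. ∎

**Lemma 4.** *The bound (4) holds whenever*
$$\|p\|^2\le3\|p\|_m^2,\qquad\forall p\in\mathcal F:=\bigcup_{S,S'\in\mathcal S}\mathbb P_{S\cup S'}.\tag{5}$$

*Proof.* Expanding in an orthonormal basis of $\mathcal V$ extends (5) to $\mathcal V$-valued polynomials. Let $\tilde p$ be obtained from $p$ by replacing each $\Psi_\nu$ with $\Phi_\nu$. Then $\|p-\tilde p\|_\infty\le e^{-d\alpha r}\|p\|/20$. For $p$ with indices in $S\cup S'$, it follows that
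$$\|\tilde p\|\le1.05\|p\|\le2(3^{-1/2}-0.05)\|p\|\le2\|\tilde p\|_m.$$
Since $\|p^*\|\le2$, we also have $\|f-\tilde p^*\|_\infty\le2E_1$.

The data lie in $\mathcal V_h$, so projecting the coefficients onto $\mathcal V_h$ cannot increase the loss. Thus $\hat g$ is also a minimizer when coefficients in $\mathcal V$ are allowed, and $\tilde p^*$ is a competitor. This gives $\|\hat g-\tilde p^*\|_m\le2(2E_1+E_2)$. Therefore $\|f-\hat g\|\le2E_1+4(2E_1+E_2)$. ∎

### A.2 A sampling inequality on dyadic cells

For $k\in\mathbb N_0^d$, let
$$D_k=\{\mathbf y:\ 4^{-k_j-1}<1-|y_j|\le4^{-k_j}\ \ \forall j\},\qquad\varrho(D_k)=(3/4)^d4^{-|k|}.$$
These cells partition $\mathcal U$ up to a null set. For $p\in\mathbb P_\Lambda$ and $l\in\mathbb N_0^d$, let the *block* $p_l$ be the part of the Legendre expansion with $2^{l_j}\le\nu_j+1<2^{l_j+1}$ for all $j$. Note that $p_l=0$ unless $|l|\le L$.

In one variable, $\Psi_\nu(y)^2\le\min\{2\nu+1,\,4/(\pi\sqrt{1-y^2})\}$ by [13]. So the sum of $\Psi_\nu^2$ over the $l$th block is at most $3\cdot2^{l+\min\{l,k\}}$ on the $k$th cell. Since $l+\min\{l,k\}=(3l+k-|l-k|)/2$, taking products and applying the Cauchy–Schwarz inequality gives
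$$p_l(\mathbf y)^2\le3^d\,2^{(3L+|k|)/2}\,2^{-|l-k|/2}\,\|p_l\|^2,\qquad\mathbf y\in D_k.\tag{6}$$

We use the intrinsic-dimension Bernstein inequality [14, Thm. 7.7.1], which is based on work of Minsker. Let $X_i$ be independent, centred, symmetric random matrices with $\lambda_{\max}(X_i)\le v$ and $\sum_i\mathbb EX_i^2\preceq V$, where $\|V\|=v$. Then, for $x\ge\sqrt v+v/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge x\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{x^2/2}{v+vx/3}\Big).\tag{7}$$

**Lemma 5.** *Let $\omega=100(4/3)^dd\ell s^2/m$. For $W\ge0$, let $\mathcal U_W$ be the union of the cells with $\big||k|-L\big|\ge W$. With probability at least $1-\varepsilon/2$, for all $W\ge0$ and $p\in\mathbb P_\Lambda$,*
$$\int_{\mathcal U_W}p^2\,\mathrm d\varrho\le2\int_{\mathcal U_W}p^2\,\mathrm d\varrho_m+324^d\,2^{-W/4}\max\{\omega^{5/8},\omega^{7/8}\}\,\|p\|^2.$$

*Proof.* Define a Hilbert norm on $\mathbb P_\Lambda$ by
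$$\|p\|_{(k)}^2=27^d\,2^{3(L-|k|)/2}\sum_l2^{-|l-k|/4}\|p_l\|^2.$$
Since $\sum_{i\in\mathbb Z}2^{-|i|/4}\le12$, (6) and the Cauchy–Schwarz inequality give
$$\varrho(D_k)\sup_{D_k}p^2\le\|p\|_{(k)}^2.\tag{8}$$
Put $u=d\ell\ge1$, $m_k=m\varrho(D_k)$ and $\lambda_k=\min\{1,(100u/m_k)^{7/8}\}$. We claim that, with probability at least $1-e^{-3u}$,
$$\int_{D_k}p^2\,\mathrm d\varrho\le2\int_{D_k}p^2\,\mathrm d\varrho_m+\lambda_k\|p\|_{(k)}^2,\qquad\forall p\in\mathbb P_\Lambda.\tag{9}$$
If $\lambda_k=1$, this holds surely by (8).

Suppose that $\lambda=\lambda_k<1$. Let $\psi(\mathbf y)$ represent the functional $p\mapsto1_{D_k}(\mathbf y)p(\mathbf y)$ in an orthonormal basis for $\|\cdot\|_{(k)}$. Let $\Sigma$ and $\widehat\Sigma$ be the means of $\psi\psi^\top$ under $\varrho$ and $\varrho_m$. By (8), $\|\psi\|_2^2\le1_{D_k}/\varrho(D_k)$, so $\operatorname{tr}\Sigma\le1$. Set
$$X_i=\tfrac1m(\Sigma+\lambda I)^{-1/2}\big(\Sigma-\psi(\mathbf y_i)\psi(\mathbf y_i)^\top\big)(\Sigma+\lambda I)^{-1/2},\quad T=\Sigma(\Sigma+\lambda I)^{-1},\quad v=\frac1{m_k\lambda}.$$
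Then $\lambda_{\max}(X_i)\le1/m\le v$ and $\sum_i\mathbb EX_i^2\preceq vT$. Moreover, $T\preceq I$ and $\operatorname{tr}T\le1/\lambda$. Raising the largest eigenvalue of $vT$ to $v$ gives a matrix $V$ with $\operatorname{tr}V\le2v/\lambda$.

Write $m_k=100uw^8$ with $w>1$, so that $\lambda=w^{-7}$ and $v=1/(100uw)$. For $x=1/2$, the right-hand side of (7) is at most $8w^7e^{-10uw}\le e^{-3u}$. Outside this event, $\Sigma-\widehat\Sigma\preceq\frac12(\Sigma+\lambda I)$, which is (9).

At most $(1+\log_4m)^d\le(\log m)^{2d}$ cells have $\lambda_k<1$, and $e^{-3u}=\varepsilon^{3d}(\log m)^{-3d}$. So (9) holds for all $k$ with probability at least $1-\varepsilon/2$.

Finally, $100u/m_k=\omega4^{|k|-L}$, so $\lambda_k\le(\omega4^{|k|-L})^\beta$ for both $\beta=7/8$ and $\beta=5/8$. Use the first value when $|k|\le L$ and the second otherwise. This gives
$$\lambda_k\|p\|_{(k)}^2\le27^d\max\{\omega^{5/8},\omega^{7/8}\}\,2^{-||k|-L|/4}\sum_l2^{-|l-k|/4}\|p_l\|^2 .$$
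Summing (9) over the cells of $\mathcal U_W$ completes the proof. ∎

### A.3 From one polynomial to all polynomials

Lemma 5 loses a factor $C^d$ in the sample size, which would affect the leading constant. The next result avoids this loss by treating the cells with $|k|\approx L$ separately.

**Proposition 6.** *Let $m\ge m_0(d)$, $B\ge1$, and let $\mathcal F$ be a union of spaces $\mathbb P_S$ with $S\subseteq\Lambda$. Suppose that*
$$\int p^2\,1_{\{p^2>Bs^2\}}\,\mathrm d\varrho\le\tfrac1{10},\qquad\forall p\in\mathcal F,\ \|p\|=1,\tag{10}$$
*and that $m\ge1600Bs^2d\ell$. Then, with probability at least $1-\varepsilon$, $\|p\|^2\le3\|p\|_m^2$ for all $p\in\mathcal F$.*

*Proof.* Constants $C$ depend only on $d$. We divide the proof into several steps.

*Step 1: The critical cells.* Since $\omega\le(4/3)^d$, we can choose $W=W(d)$ so that the last term in Lemma 5 is at most $\|p\|^2/10$. Let
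$$\mathcal K=\{k:\ ||k|-L|<W\},\qquad\Omega=\bigcup_{k\in\mathcal K}D_k.$$
Then $|\mathcal K|\le C(\log m)^d$, and $\varrho(D_k)\le4^Ws^{-2}$ for $k\in\mathcal K$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ if $x$ is at least six times its mean. Hence, except with probability $|\mathcal K|e^{-2d\ell}$, the measure $\bar\varrho=\varrho+\varrho_m$ satisfies
$$\bar\varrho(D_k)\le7\cdot4^Ws^{-2},\qquad\forall k\in\mathcal K.\tag{11}$$

*Step 2: Localization.* Let $R\in\mathbb N$. A *cube* is a translate $Q$ of $\{1,\dots,R^2\}^d$ in $\mathbb Z^d$. Let $Q^+$ be its $R$-neighbourhood in the $\ell^\infty$-distance, and put
$$p_Q=\sum_{l\in Q^+}p_l,\qquad\Omega_Q=\bigcup_{k\in Q\cap\mathcal K}D_k.$$
If $p\in\mathcal F$, then $p_Q\in\mathcal F$.

Fix $p$ with $\|p\|=1$. The average of $\sum_Q\|p_Q\|^2$ over all shifts of the standard partition of $\mathbb Z^d$ into cubes is $|Q^+|/|Q|=(1+2/R)^d$. Choose a partition for which the sum is at most this value, and set $p^\circ=\sum_Q1_{\Omega_Q}p_Q$. By (6), (11) and Young's convolution inequality,
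$$\int_\Omega(p-p^\circ)^2\,\mathrm d\bar\varrho\le C\sum_k\Big(\sum_{l:\,|l-k|>R}2^{-|l-k|/4}\|p_l\|\Big)^2\le C2^{-R/4}.$$
Now fix $R=R(d)$ so large that
$$\sum_Q\|p_Q\|^2\le\tfrac{17}{16},\qquad\int_\Omega(p-p^\circ)^2\,\mathrm d\bar\varrho\le10^{-4}.\tag{12}$$

*Step 3: A net of bounded size for each cube.* Let $Q$ meet $\mathcal K$, and let $\mathcal G_Q$ be the set of unit-norm $g\in\mathcal F$ whose blocks lie in $Q^+$. For $k\in Q\cap\mathcal K$, such a $g$ has degree less than $C2^{k_j}$ in $y_j$. Therefore $\|g\|_\infty\le C2^{|k|}\le Cs$, and Markov's polynomial inequality gives $\|\partial_jg\|_\infty\le C4^{k_j}s$.

The cell $D_k$ is a union of at most $2^d$ boxes with sides at most $4^{-k_j}$. After rescaling each box to the unit cube, $g/s$ is bounded by $C$ and is $C$-Lipschitz. The set $\Omega_Q$ consists of at most $C$ such boxes. So, for any $\theta>0$, $\mathcal G_Q$ contains a deterministic $\theta s$-net in the uniform norm on $\Omega_Q$, whose size is bounded in terms of $d$ and $\theta$.

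On the event (11) we have $\bar\varrho(\Omega_Q)\le Cs^{-2}$. We can therefore fix $\theta=\theta(d)$ so that every $g\in\mathcal G_Q$ has a net element $g'$ with
$$\int_{\Omega_Q}|g^2-g'^2|\,\mathrm d\bar\varrho\le0.01.$$

For a net element $g'$, let $X=g'^2\,1_{\Omega_Q}1_{\{g'^2\le Bs^2\}}$. Then $X\ge0$ and $\mathbb EX^2\le Bs^2$. The lower-tail Chernoff bound for nonnegative variables gives
$$\Pr\Big(\int X\,\mathrm d\varrho_m<\mathbb EX-0.05\Big)\le\exp\Big(-\frac{m(0.05)^2}{2Bs^2}\Big)\le e^{-2d\ell}.$$
If none of these events occurs, then (10) and homogeneity show that
$$\int_{\Omega_Q}p_Q^2\,\mathrm d\varrho\le\int_{\Omega_Q}p_Q^2\,\mathrm d\varrho_m+0.16\|p_Q\|^2,\qquad\forall p\in\mathcal F.\tag{13}$$
At most $C(\log m)^d$ cubes meet $\mathcal K$. So (11) holds, together with (13) for all cubes, except with probability
$$C(\log m)^de^{-2d\ell}\le C\varepsilon(\log m)^{-d}.$$
This is at most $\varepsilon/2$ for $m\ge m_0(d)$.

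*Step 4: Summation.* Let $p\in\mathcal F$ with $\|p\|=1$. By (12) and (13),
$$\int_\Omega p^2\,\mathrm d\varrho\le\int_\Omega(p^\circ)^2\,\mathrm d\varrho+0.02\le\int_\Omega(p^\circ)^2\,\mathrm d\varrho_m+0.19\le2\int_\Omega p^2\,\mathrm d\varrho_m+0.2.$$
Adding the bound of Lemma 5 on $\mathcal U_W$ gives $1\le2\|p\|_m^2+0.3$. Hence $\|p\|_m^2\ge1/3$. ∎

### A.4 Sharp moment bounds

We identify a univariate polynomial $p$ with the function $p(x_3)$ on the sphere $\mathbb S^2$, equipped with normalized area. This preserves $L^q$-norms and sends $\Psi_\nu$ to a spherical harmonic of degree $\nu$. Let $0<\sigma\le1/2$ and $q=2/(1-\sigma)$. We need two classical results.

The first is Lieb's sharp Sobolev inequality [15], in the form given in [16]:
$$\Big\|\sum_\nu z_\nu\Psi_\nu\Big\|_{L^q}^2\le\sum_\nu z_\nu^2\prod_{i=1}^\nu\frac{i+\sigma}{i-\sigma}.\tag{14}$$

The second is Gross's theorem [17]. Let $(T_x)$ be a symmetric Markov semigroup with Dirichlet form $\mathcal D$. If $\int F^2\log F^2\le2\theta\mathcal D(F)+\Delta$ for all $F$ of unit norm, then
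$$\|T_x\|^2_{L^2\to L^q}\le e^{\sigma\Delta}\qquad\text{for }e^{2x/\theta}=q-1.\tag{15}$$
We apply it to the Poisson semigroup on $\mathbb S^2$, which multiplies the degree-$\nu$ component $F_\nu$ by $e^{-x\nu}$. Its form is $\mathcal D(F)=\sum_\nu\nu\|F_\nu\|^2$.

**Lemma 7.** *For every $0<c<c_*$ there is $C_c$ such that, with normalized area on $\mathbb S^2$,*
$$\int F^2\log F^2\le2\log\frac{\mathcal D(F)+C_c}{c},\qquad\|F\|_{L^2}=1.$$

*Proof.* We work with unnormalized area, take $\int F^2=1$, and convert at the end. Differentiating the Poisson kernel at the boundary gives
$$\mathcal D(F)=\frac1{4\pi}\iint\frac{(F(x)-F(x'))^2}{|x-x'|^3}\,\mathrm dx\,\mathrm dx'.$$
On $\mathbb R^2$ the same expression, with the same constant, equals $\mathcal D_0(G):=\int|\xi||\widehat G|^2$; see [18, Thm. 7.12].

Let $K^3=c_*/c$. Cover the sphere by finitely many open caps so small that the Lambert equal-area projection of each is $K$-bi-Lipschitz. Choose smooth $\chi_i$, compactly supported in these caps, with $\sum_i\chi_i^2=1$. The usual localization identity reads
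$$\sum_i\big((\chi_iF)(x)-(\chi_iF)(x')\big)^2=(F(x)-F(x'))^2+F(x)F(x')\sum_i(\chi_i(x)-\chi_i(x'))^2.$$
Since $|x-x'|^{-1}$ is integrable on the sphere, it gives $\sum_i\mathcal D(\chi_iF)\le\mathcal D(F)+C$.

Let $w_i=\int\chi_i^2F^2$, omitting indices with $w_i=0$. Let $G_i$ be $\chi_iF/\sqrt{w_i}$, transferred to the plane and extended by zero. Split the double integral for $\mathcal D_0(G_i)$ according to whether both points lie in the projected cap. The support of $G_i$ stays a fixed distance from the boundary of that disc, so
$$w_i\mathcal D_0(G_i)\le K^3\mathcal D(\chi_iF)+Cw_i.$$
By convexity of $x\log x$, the definition (3) and concavity of the logarithm,
$$\int F^2\log F^2\le\sum_iw_i\int G_i^2\log G_i^2\le2\log\frac{\sum_iw_i\mathcal D_0(G_i)}{\sqrt{4\pi}\,c_*}\le2\log\frac{\mathcal D(F)+C_c}{\sqrt{4\pi}\,c}.$$
Normalizing the area, and rescaling $F$ to unit norm, adds $\log4\pi$ to the left-hand side and leaves $\mathcal D(F)$ unchanged. ∎

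**Lemma 8.** *Let $\sigma=d^{-1/3}/2$. Put $c=e^{-\gamma_{\mathrm E}}\exp(-d^{-2/3})$ in case (b) of Theorem 2, and $c=c_*\exp(-d^{-2/3})$ in case (c). For $m\ge m_0(d)$ and $\mathcal F$ as in (5),*
$$\|p\|_{L^q}^2\le4(r/c)^{2d\sigma}\|p\|^2,\qquad\forall p\in\mathcal F.$$

*Proof.* Suppose that univariate bounds $\|\sum z_\nu\Psi_\nu\|_{L^q}^2\le\sum w_j(\nu)z_\nu^2$ hold for $j=1,\dots,d$. Applying them one variable at a time, with the triangle inequality in $L^{q/2}$, gives the $d$-variate bound with weights $\prod_jw_j(\nu_j)$. We also use $\log\frac{1+x}{1-x}\le2x+x^3$ for $0\le x\le1/2$.

*Case (b).* Since $\sum_{i\le\nu}1/i\le\log(\nu+1)+\gamma_{\mathrm E}$, the logarithm of the weight in (14) is at most
$$2\sigma\big(\log(\nu+1)+\gamma_{\mathrm E}\big)+2\sigma^3.$$
As $2d\sigma^3=1/4$, the product weight on $\Lambda$ is at most $e^{1/4}(e^{\gamma_{\mathrm E}}r)^{2d\sigma}$.

*Case (c).* Let $a\in\mathcal A_m$ and $r_j=\alpha r/a_j$. Then $\prod_jr_j=r^d$, and $\sum_j\nu_j/r_j\le d$ on $S(a,r)$. For large $m$ we have $t\ge m^{1/(4d)}$, so $\min_jr_j\to\infty$ uniformly in $a$ and $\varepsilon$. We may therefore assume that $\sum_j2C_c/r_j\le1$.

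Lemma 7 and the inequality $\log x\le x-1$ give the hypothesis of (15) with
$$\theta=1/r_j,\qquad\Delta_j=2\log(r_j/c)-2+2C_c/r_j.$$
Hence the univariate bound holds with $w_j(\nu)=e^{\sigma\Delta_j}\big(\frac{1+\sigma}{1-\sigma}\big)^{\nu/r_j}$. On $S(a,r)$,
$$\log\prod_jw_j(\nu_j)\le2d\sigma\log(r/c)-2d\sigma+\sigma+d(2\sigma+\sigma^3)\le2d\sigma\log(r/c)+\log2.$$
This proves the claim with constant $2$ for one simplex. A polynomial with indices in a union of two simplices is an orthogonal sum of two such polynomials. This costs another factor $2$. ∎

### A.5 Proof of Theorem 2

By Lemma 4, it suffices to prove (5).

In case (a), $\omega=100d(4c_0^2/3)^d$. For a sufficiently small universal $c_0$, Lemma 5 with $W=0$ gives $\|p\|^2\le2\|p\|_m^2+\|p\|^2/3$. This is (5).

In cases (b) and (c), take $c$ and $\sigma$ from Lemma 8 and put $B=c^{-2d}\exp(9d^{1/3})\ge1$. For $p\in\mathcal F$ with $\|p\|=1$, the inequalities of Hölder and Chebyshev give
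$$\int p^21_{\{p^2>Bs^2\}}\,\mathrm d\varrho\le\|p\|_{L^q}^2\,(Bs^2)^{-\sigma}\le4e^{-9/2}<\tfrac1{10}.$$
Moreover, $r=c\exp(-9d^{-2/3})t$, so
$$m=\exp(9d^{1/3})Bs^2\ell\ge1600Bs^2d\ell.$$
Proposition 6 now gives (5). ∎

## Appendix B. Proof of Theorem 1

### B.1 Bounds for $c_*$

For $G^2=e^{-|x|^2}/\pi$ we have $h(G)=\log(\pi e)$ and $\mathcal D_0(G)=\sqrt\pi/2$. Hence $c_*\le\sqrt{\pi e}/4$.

Conversely, let $G$ be as in (3) with $h(G)$ finite, and write $\mathcal D_0(G)=2\theta$. Comparing $|\widehat G|^2$ with the density $e^{-|\xi|/\theta}/(2\pi\theta^2)$ by Gibbs' inequality gives $h(\widehat G)\le\log(2\pi\theta^2)+2$. The entropic uncertainty principle [19] states that $h(G)+h(\widehat G)\ge2\log(\pi e)$. Therefore $e^{h(G)}\ge2\pi/\mathcal D_0(G)^2$, and so $c_*\ge1/\sqrt2$.

### B.2 Concentrated profiles

Near a corner of $\mathcal U$, Legendre expansions are described by the Hankel transform
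$$\mathcal H\phi(z)=\int_0^\infty\phi(\zeta)J_0(2\sqrt{z\zeta})\,\mathrm d\zeta.$$
It is a unitary involution of $L^2(0,\infty)$. We use the same symbol for its $d$-fold tensor product.

**Lemma 9.** *Let $0<\delta<1$. Let $\mathsf M$ be the arithmetic mean of $d$ numbers and $c=c_*$, or let $\mathsf M$ be their geometric mean and $c=e^{-\gamma_{\mathrm E}}$. There are finite numbers $\beta_d$ with $\limsup_d\beta_d\le c$ and the following property. For each $d$ there are a compact set $A\subset(0,\infty)^d$ of volume at most one and a real $\phi\in C_c((0,\infty)^d)$ of unit $L^2$-norm such that*
$$\int_A(\mathcal H\phi)^2>1-\delta,\qquad\mathsf M(\sqrt{\zeta_1},\dots,\sqrt{\zeta_d})\le\beta_d\ \text{ on }\operatorname{supp}\phi.$$

*Proof.* For a real $g\in L^2(0,\infty)$ of unit norm, put
$$\mu(g)=\int\sqrt\zeta\,(\mathcal Hg)^2\,\mathrm d\zeta\qquad\text{or}\qquad\mu(g)=\exp\int\log\sqrt\zeta\,(\mathcal Hg)^2\,\mathrm d\zeta$$
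in the arithmetic and geometric cases respectively. Let $\beta>c$. We first find $g$ with finite entropy and $e^{h(g)/2}\mu(g)<\beta$.

In the arithmetic case, symmetric decreasing rearrangement preserves $h$ and does not increase $\mathcal D_0$ [18, Lem. 7.17]. So the infimum (3) may be taken over radial functions $G(x)=(4\pi)^{-1/2}g(|x|^2/4)$. For these, $h(G)=h(g)+\log4\pi$ and $\mathcal D_0(G)=\mu(g)$. A near-minimizer gives the required $g$.

In the geometric case, take $g(z)=1/(1+z)$. This is the extremal of Beckner's logarithmic inequality [20]. Direct integration gives $\|g\|_{L^2}=1$ and $h(g)=2$. Standard Bessel integrals give
$$\mathcal Hg(\zeta)=2K_0(2\sqrt\zeta),\qquad\int_0^\infty\zeta^x(\mathcal Hg)^2\,\mathrm d\zeta=\frac{\Gamma(1+x)^4}{\Gamma(2+2x)}\quad(x>-1).$$
The derivative at $x=0$ is $-2\gamma_{\mathrm E}-2$. Hence $e^{h(g)/2}\mu(g)=e^{-\gamma_{\mathrm E}}$.

The dilation $g\mapsto\sqrt\lambda\,g(\lambda\,\cdot)$ subtracts $\log\lambda$ from $h$ and multiplies $\mu$ by $\sqrt\lambda$. We may therefore arrange that $h(g)<0$ and $\mu(g)<\beta$.

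The set $\{z:\prod_jg(z_j)^2\ge1\}$ has volume at most one. By the law of large numbers, its mass under $(g^{\otimes d})^2$ tends to one as $d\to\infty$. For the same reason, the mass of the open set $\{\mathsf M(\sqrt\zeta)<\beta\}$ under $((\mathcal Hg)^{\otimes d})^2$ tends to one.

Approximate the first set from inside by a compact set $A$. Approximate $(\mathcal Hg)^{\otimes d}$ in $L^2$ by a unit-norm continuous $\phi$ with compact support in the second set. Since $\mathcal H$ is a unitary involution, the value $\beta$ is admissible for all large $d$.

Finally, some finite value is admissible for each fixed $d$. Indeed, take any unit-norm $\phi\in C_c$, choose a compact $A$ carrying enough of the mass of $\mathcal H\phi$, and dilate so that $A$ has volume at most one. ∎

### B.3 Proof of Theorem 1

Below, "large $m$" refers to a threshold depending on $d$, $\alpha$ and $\kappa$ only. For such $m$ we have $\ell\le\sqrt m$, so $t\ge m^{1/(4d)}$.

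*Step 1: Upper bounds.* The proof of Theorem 2 applies unchanged with $\mathcal V_h=\mathcal V$. Minimizers of (2) exist, since it is a finite collection of linear least-squares problems. In case (b), the minimizer is unique and linear in the data on the event (5). Uniformly in $a\in\mathcal A_m$,
$$10E_1\le10(9r)^d\exp\big(d\alpha m^{1/(8d)}-d\alpha r\big)=\exp\big(-(1-o(1))d\alpha r\big)$$
as $m\to\infty$. Cases (b) and (c) therefore give the upper bounds for any $\eta_d\ge11d^{-2/3}$.

*Step 2: Polynomials concentrated near a corner.* Apply Lemma 9 with $\delta=1/(64\kappa^2)$, for either mean. Let $r=8^{1/(2d)}t$. For $\mathbf r\in(0,\infty)^d$ with $\prod_jr_j=r^d$, define
$$p_{\mathbf r}=\sum_\nu\phi\Big(\frac{\nu_1^2}{r_1^2},\dots,\frac{\nu_d^2}{r_d^2}\Big)\Big(\prod_j\frac{2\nu_j+1}{r_j}\Big)P_\nu,\qquad 
A_{\mathbf r}=\big\{(1-2z_j/r_j^2)_{j=1}^d:\ z\in A\big\}.$$
The numbers $(2\nu_j+1)/r_j^2$ are the spacings of the grid $\nu_j^2/r_j^2$. As $\min_jr_j\to\infty$, convergence of Riemann sums gives $\|p_{\mathbf r}\|\to1$.

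The Mehler–Heine formula states that $P_\nu(\cos(x/\nu))\to J_0(x)$ locally uniformly. It gives
$$r^{-d}p_{\mathbf r}\big((1-2z_j/r_j^2)_j\big)\to\mathcal H\phi(z)\qquad\text{uniformly on }A.$$
Since $\mathrm d\varrho=r^{-2d}\mathrm dz$ in these coordinates, $\int_{A_{\mathbf r}}p_{\mathbf r}^2\,\mathrm d\varrho\to\int_A(\mathcal H\phi)^2$.

Now normalize $p_{\mathbf r}=\sum_\nu\pi_\nu P_\nu$ to have norm one. When $\min_jr_j$ is large, we obtain
$$\int_{\mathcal U\setminus A_{\mathbf r}}p_{\mathbf r}^2\,\mathrm d\varrho\le\delta,\qquad v:=\varrho(A_{\mathbf r})\le\frac\ell{8m},\qquad\sum_\nu|\pi_\nu|\le Cr^d,\tag{16}$$
where $C=C(d,\kappa)$ and $v$ does not depend on the choice of $\mathbf r$.

*Step 3: One of these polynomials is almost invisible.* Fix $\Theta>1$ with $\Theta^2>\max_Az_1/\min_Az_1$. Consider the $J=\lfloor\log m/(16d\log\Theta)\rfloor$ vectors
$$\mathbf r^{(i)}=r\,(\Theta^i,\Theta^{-i},1,\dots,1),\qquad0\le i<J.$$
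Their entries are at least $rm^{-1/(16d)}$, so (16) applies for large $m$. The corresponding sets $A_{\mathbf r^{(i)}}$ are pairwise disjoint.

Call $i$ *empty* if $A_{\mathbf r^{(i)}}$ contains no sample point. This has probability $(1-v)^m\ge e^{-\ell/4}$. Call an empty index *good* if $\|p_{\mathbf r^{(i)}}\|_m\le1/(2\kappa)$, and *bad* otherwise. Given that $i$ is empty, the expectation of $\|p_{\mathbf r^{(i)}}\|_m^2$ is at most $\delta/(1-v)\le2\delta$. By Markov's inequality, $i$ is then bad with conditional probability at most $1/8$.

We claim that a good index exists with probability greater than $\varepsilon$.

If $\varepsilon\le1/\log m$, then $\ell\le2\log(1/\varepsilon)$. So the index $0$ is good with probability at least $\frac78\sqrt\varepsilon>\varepsilon$.

Otherwise $\ell\le2\log\log m$. Let $N$ and $N'$ count the empty and the bad indices. Then $\mathbb EN\ge J/\sqrt{\log m}\to\infty$ and $\mathbb EN'\le\mathbb EN/8$. Also $\operatorname{Var}N\le\mathbb EN$, because $(1-2v)^m\le(1-v)^{2m}$. Hence $N>\mathbb EN/2>N'$ with probability at least $3/4-4/\mathbb EN$. This exceeds $1/2\ge\varepsilon$ for large $m$, which proves the claim.

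For the rest of the proof, fix a good index, with vector $\mathbf r$ and polynomial $p$. Then
$$\|p\|-\kappa\|p\|_m\ge\tfrac12.\tag{17}$$
We regard scalar functions as $\mathcal V$-valued by multiplying them by a fixed unit vector. Bernstein's bound for polynomials on ellipses gives $e^{-a\cdot\nu}P_\nu\in\mathcal B(a)$ for every $a$ and $\nu$. Put $Z=Cr^d\exp(d\alpha r\beta_d)$, with $C$ as in (16).

*Step 4: Known anisotropy.* Use the arithmetic mean, and let $a_j=\alpha r/r_j$. Then $a\in\mathcal A_m$. Whenever $\pi_\nu\ne0$,
$$a\cdot\nu=\alpha r\sum_j\nu_j/r_j\le d\alpha r\beta_d.$$
So $\pm p/Z\in\mathcal B(a)$. Both functions produce zero data under noise of norm $\|p\|_m/Z$, and one of them is at distance at least $\|p\|/Z$ from $\mathcal R(0)$. By (17),
$$\mathsf E_{\rm hid}\ge\mathsf E_{\rm known}\ge1/(2Z).$$

*Step 5: Linear methods.* Use the geometric mean. Let $\mathcal R$ be linear with $E=\sup_{a\in\mathcal A_m}\mathrm{err}(\mathcal R,a)<\infty$, and write $\mathcal Rf$ for its output on exact samples of $f$. Taking $f=0$ and scaling the noise shows that $\|\mathcal R\mathbf b\|\le\kappa\|\mathbf b\|_m$ for all $\mathbf b$. Hence $\|p-\mathcal Rp\|\ge1/2$ by (17).

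Linearity lets us use a different anisotropy for each term of $p$. For $\pi_\nu\ne0$, let $a_j=\alpha\mathsf M(\nu)/\nu_j$. The ratios $\nu_j/r_j$ lie in a fixed compact subset of $(0,\infty)$. So $\max_ja_j/\alpha=O(m^{1/(16d)})$, and $a\in\mathcal A_m$ for large $m$. Moreover,
$$a\cdot\nu=d\alpha\mathsf M(\nu)\le d\alpha r\beta_d.$$
It follows that $\|P_\nu-\mathcal RP_\nu\|\le E\exp(d\alpha r\beta_d)$. Summing with the weights $|\pi_\nu|$ gives $1/2\le EZ$. Thus $\mathsf E_{\rm lin}\ge1/(2Z)$.

*Step 6: Conclusion.* In both cases, for large $m$,
$$\log(2Z)\le(1+1/d)\,8^{1/(2d)}\,\beta_d\,d\alpha t.$$
By Lemma 9, the factor $(1+1/d)8^{1/(2d)}\beta_d$ is finite for every $d$ and depends only on $d$ and $\kappa$. Its limit superior is at most $c_*$ in Step 4 and at most $e^{-\gamma_{\mathrm E}}$ in Step 5. We can therefore choose $\eta_d\to0$, with $\eta_d\ge11d^{-2/3}$, so that all three lower bounds hold. ∎
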